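\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Latent Variables in Born Machines:\\ A Classification of the Cost of Decoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every graph, how the cost of decohering a Born machine (BM) can depend on which hidden edges are decohered. Decohered edges carry classical latent variables, and the cost of a set of edges is the number of latent states needed to reproduce a given distribution. This number cannot fall when the decohered edges split the visible variables more finely. We prove that there is no other constraint. Every cost function with this monotonicity is attained, up to a constant factor, by a single BM of constant bond dimension, with constants depending only on the graph. Each set assigned cost one can be decohered in that very machine without changing its distribution. We also prove a robust version. Any admissible family of edge sets can be made harmless to decohere, while every other set needs exponentially many latent states even at total variation error $1-\varepsilon$. As a consequence, we classify up to constant factors the non-negative ranks of a tensor over all groupings of its modes. Finally, we show that a three-state latent variable can exist across an edge of a small BM even though no small decohered BM exposes it.
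\end{abstract}

\section{Introduction}

Probabilistic graphical models owe much of their usefulness to latent variables, since conditioning on a separating set of them breaks a distribution into independent pieces. Born machines (BMs)~\cite{han} are built from tensor networks (TNs) on the same graphs~\cite{robeva} and can be far more compact~\cite{glasser}, but their hidden edges carry amplitudes and cannot in general be treated as random variables. Miller, Roeder and Bradley~\cite{mrb} connected the two families through \emph{decohered Born machines} (DBMs), in which a chosen set of hidden edges is made classical. They proved that a cut set of decohered edges gives conditional independence, and that decohering every edge gives an undirected graphical model (UGM). They also suggested using quantum-style structure in selected regions of an otherwise classical model.

This raises the question of which regions need it. One might hope that, for a given distribution, each edge either needs coherence or does not, so that edges can be tested one at a time. Ordinary bond dimensions on a chain behave this way: the minimal dimension of each edge is a matrix rank, and all the minima are attained at once~\cite{nisan,oseledets}. Failing that, one might hope to bound the cost of a set of edges by some function of the costs of its proper subsets.

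In this work we find all the laws that these costs obey, up to constant factors. A set of decohered edges partitions the visible nodes into coherently connected groups, and a finer partition costs at least as much as a coarser one. Theorem~\ref{thm:exact} shows that every function with this property is realized by a BM of constant bond dimension. The latent variables of a BM can therefore be complementary: each can be read without disturbing the output, although no model of comparable size contains them all. Theorem~\ref{thm:robust} shows that every admissible pattern of complementarity can be made to survive very crude approximation. Theorem~\ref{thm:converse} shows that the conditional independence theorem of~\cite{mrb} has no converse at bounded bond dimension.

\paragraph{Related Work}
Separations between fully coherent and fully classical models are well established for sampling~\cite{astvw}, matrix factorizations~\cite{fmptw}, tensor trains~\cite{glasser} and circuits~\cite{loconte}. Our subject is the relation between \emph{different} classical descriptions of one distribution. The closest earlier work is by Fournier, Malod, Szusterman and Tavenas~\cite{fmst}. Answering a question of Nisan~\cite{nisan}, they showed that the non-negative ranks along a chain need not be attainable simultaneously. To our knowledge the gaps obtained there are polynomial. Draisma, Kushilevitz and Weinreb~\cite{dkw} separated three-party communication exponentially from all its two-party reductions, in the nondeterministic and randomized models. Ciudad Ala\~n\'on et al.~\cite{mnn} found nonclassical correlations in networks of independent sources for which one nonclassical source suffices wherever it is placed. These works exhibit particular gaps, whereas we classify the possible cost functions. The analogous question for ordinary ranks is studied in~\cite{chlw}, where there are nontrivial inequalities.

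Our proofs borrow several ideas. We build one obstruction for each forbidden set and then combine them, as in the realization of joint measurability structures in~\cite{khf}. Lemma~\ref{lem:polygon} is a version of the polygon obstruction of~\cite{gpt,dlc}. Lemma~\ref{lem:corruption} extends Razborov's rectangle argument~\cite{razborov}, in the form for non-negative functions from~\cite{bfps}, to mixed differences and many parties. The principle that small non-negative decompositions force non-negative coefficients is familiar from lifting theorems~\cite{glmwz}.

\section{Preliminaries}

We fix a connected graph $G$ with hidden edge set $E_H$. Among its nodes, $n\ge2$ are \emph{visible}, meaning that they carry a visible edge and an associated random variable (RV) $X_v$. The remaining nodes are hidden. An RV will often be a tuple, whose entries we call \emph{registers}. All distributions have finite alphabets, although some proofs use unnormalized tensors on countable alphabets.

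A \emph{network} $A$ assigns a dimension to each hidden edge and a complex core to each node. Its \emph{bond dimension} is the largest of these dimensions, and its \emph{amplitude} $\psi_A(x)$ is the contraction of its cores. For $S\subseteq E_H$, let $\psi_A(x,z)$ be the contraction with the indices on $S$ frozen to the values $z$, and put
\begin{equation}
W_S[A](x)=\sum_z|\psi_A(x,z)|^2 .
\end{equation}
The DBM with network $A$ and decohered edges $S$ has distribution proportional to $W_S[A]$~\cite{mrb}. Its latent RV $Z$ has joint distribution with $X$ proportional to $|\psi_A(x,z)|^2$. The case $S=\emptyset$ is a BM, and the case $S=E_H$ is a UGM. We write $\TV$ for total variation distance.

\subsection{Non-Negative Rank over a Partition}

Let $\pi$ be a partition of the visible nodes. A \emph{$\pi$-product} is a tensor $\prod_{B\in\pi}f_B(x_B)$ with every $f_B\ge0$. When all blocks are singletons we call it a \emph{product tensor}. The \emph{non-negative rank} $r_\pi(F)$ is the least number of $\pi$-products summing to $F$, or $\infty$ if there is no such finite sum. For two blocks this is the non-negative rank of a matrix flattening of $F$, and for singletons it is the non-negative tensor rank.

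We say that $\pi$ \emph{refines} $\pi'$ if each block of $\pi$ lies in a block of $\pi'$, allowing $\pi=\pi'$. In that case every $\pi$-product is a $\pi'$-product, so $r_{\pi'}\le r_\pi$.

\section{The Cost of Decoherence}

There are two questions to ask about a set of edges. The first is whether it can be decohered in a given machine. The second is what it costs to decohere if we may rebuild the machine, with any bond dimensions and any choice of decoherence basis.

\begin{definition}
A set $S\subseteq E_H$ is \emph{harmless} for a BM with network $A$ if $W_S[A]=W_\emptyset[A]$. The \emph{cost} $\kappa_P(S)$ of $S$ for a distribution $P$ is the least number of values taken by $Z$ with positive probability, among all DBMs on $G$ with decohered edges $S$ and distribution $P$.
\end{definition}

If $S$ is harmless for a BM of bond dimension $D$, then its cost is at most $D^{|S|}$. Let $\pi(S)$ be the partition of the visible nodes given by the connected components of $G$ after $S$ is removed.

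\begin{proposition}\label{prop:rank}
For every $P$ and $S$, we have $\kappa_P(S)=r_{\pi(S)}(P)$.
\end{proposition}

The short proof is in Appendix~\ref{app:rank}. It follows that $\kappa_P$ is always admissible in the following sense.

\begin{definition}
A function $h$ from subsets of $E_H$ to positive integers is \emph{admissible} if $h(\emptyset)=1$, and $h(S)\le h(S')$ whenever $\pi(S')$ refines $\pi(S)$. A family $\calF$ of subsets is \emph{admissible} if it equals $\{S:h(S)=1\}$ for an admissible $h$.
\end{definition}

On a tree whose nodes are all visible, the admissible families are exactly the nonempty families closed under taking subsets.

\paragraph{An Example}
Take a path on three nodes with $X_1=a$, $X_2=(b,c)$ and $X_3=d$, where the registers range over an interval of integers. Put $s=2^{a-b}$ and $t=2^{c-d}$, and let
\begin{equation}\label{eq:example}
P\;\propto\; t+s\,(1-t+t^2)+s^2t\;=\;s+t\,(1-s+s^2)+t^2s .
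\end{equation}
The two expressions show that either edge costs at most three. The coefficient of $st$, however, is negative. Lemmas~\ref{lem:compact} and~\ref{lem:coeff} below imply that the cost of both edges together tends to infinity as the interval grows. Either coherent edge can absorb the negative coefficient, but one of them has to.

\section{A Classification}

Our main result is that admissibility is also sufficient.

\begin{theorem}\label{thm:exact}
There is a constant $C$, depending only on $G$, with the following property. For every admissible function $h$ there is a BM on $G$ of bond dimension at most $C$ whose distribution $P$ satisfies
\[
h(S)\;\le\;\kappa_P(S)\;\le\;C\,h(S)\qquad\text{for all }S\subseteq E_H .
\]
The upper bound is achieved by a DBM of bond dimension at most $C\,h(S)$. Every $S$ with $h(S)=1$ is harmless for the BM itself.
\end{theorem}

The proof is given in Appendices~\ref{app:switch} and~\ref{app:exact}, and has two parts. For each partition $\pi_0$ we build a BM whose distribution is a polynomial in variables like $s$ and $t$ above, and which is unaffected by decoherence unless $\pi(S)$ refines $\pi_0$. One coefficient of this polynomial is a matrix of rank at most three with prescribed non-negative rank. A limiting argument then shows that, once $\pi(S)$ refines $\pi_0$, any model has to pay for each coefficient separately.

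For instance, on a chain of visible nodes and for any $k<|E_H|$, any $k$ edges can be harmless while any $k+1$ are as expensive as we like. On the complete graph every partition has the form $\pi(S)$, which gives a statement about tensors alone.

\begin{corollary}
For each $n\ge2$ there is a constant $C_n$ with the following property. Let $h$ assign positive integers to the partitions of $\{1,\dots,n\}$, with value $1$ on the one-block partition, and suppose that $h$ does not decrease under refinement. Then some non-negative $n$-tensor $F$ satisfies $h(\pi)\le r_\pi(F)\le C_nh(\pi)$ for every $\pi$.
\end{corollary}

Thus the non-negative ranks of the $2^{n-1}-1$ flattenings can be prescribed independently, up to the factor $C_n$. For $n\ge3$, no function of them bounds the non-negative tensor rank. Both statements are false for ordinary rank, since tensor rank is at most the product of the ranks of the single-mode flattenings.

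Theorem~\ref{thm:exact} concerns exact representation and gives no bound on the alphabets. The next result addresses both points.

\begin{theorem}\label{thm:robust}
Let $\calF$ be an admissible family and let $0<\varepsilon<1$. There are $c,C>0$, depending only on $G$ and $\varepsilon$, such that for every large $\ell$ there is a BM on $G$ with the following properties.
\begin{enumerate}
\item Its bond dimension is at most $\ell^C$, and each visible RV has at most $C\ell\log\ell$ bits.
\item Every $S\in\calF$ is harmless.
\item If $S\notin\calF$, then $\kappa_Q(S)\ge2^{c\ell}$ for every $Q$ within total variation distance $1-\varepsilon$ of its distribution.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:robust}, uses the same machine with $2^{a-b}$ replaced by the size of an intersection of two sets. The lower bound allows the coherent edges any dimension. Its exponent is within a factor $O(\log\ell)$ of the cost of listing all outcomes. The bond dimension has to grow here, because every BM of bond dimension $D$ is close to a UGM with $2^{\mathrm{poly}(D)}$ latent states (Appendix~\ref{app:net}).

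In Theorem~\ref{thm:exact}, a set of small cost always comes with a small DBM. One might expect this in general, as a converse to the conditional independence property of DBMs. It fails already for one edge.

\begin{theorem}\label{thm:converse}
For every $D$ there is a BM on the path with three visible nodes, with edge dimensions $2$ and $3$, whose distribution $P$ has the following properties. There is a three-valued latent RV $Z$ with $X_1\perp(X_2,X_3)\mid Z$. However, no DBM on this path of bond dimension at most $D$, with the first edge decohered, represents $P$.
\end{theorem}

Reading a latent variable at one edge can therefore force an unbounded increase in the \emph{coherent} dimension of another. The proof is in Appendix~\ref{app:converse}.

\section{Conclusion}

The cost of decoherence depends only on the partition of visible nodes that the decohered edges create, and it is monotone in that partition. Up to constant factors, nothing more is true, even for BMs of constant bond dimension. In particular, the need for coherence cannot in general be assigned to individual edges, and testing all proper subsets of an edge set need not give any upper bound on the cost of the set.

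Our constants grow quickly with the graph, and we have not tried to optimize them. We do not know whether the factor $C$ in Theorem~\ref{thm:exact} can be replaced by an additive constant. Theorem~\ref{thm:converse} also shows that the least bond dimension of a DBM is a different quantity from its least number of latent states, and a joint classification of the two remains open.

\newpage
\appendix

\section{The Cost of Decoherence Is a Non-Negative Rank}\label{app:rank}

We use two operations on networks with the same alphabets. The \emph{product} $A\odot A'$ takes, at each node and for each visible value, the tensor product of the two cores. Edge dimensions multiply, and
\begin{equation}\label{eq:product}
W_S[A\odot A']=W_S[A]\,W_S[A']\qquad\text{for all }S.
\end{equation}
The \emph{direct sum} $A\oplus A'$ has cores that are block diagonal in their hidden modes, so edge dimensions add. Since $G$ is connected, an assignment of hidden indices contributes only if all of them lie in the same block. Hence
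\begin{equation}\label{eq:sum}
\psi_{A\oplus A'}=\psi_A+\psi_{A'},\qquad W_S[A\oplus A']=W_S[A]+W_S[A']\quad\text{for }S\ne\emptyset .
\end{equation}
For $S\ne\emptyset$ the numbers of latent states also add. We scale a network by scaling one core. A product tensor $F$ equals $W_S[A]$ for every $S$, where $A$ has bond dimension one and amplitude $\sqrt F$.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
For fixed $z$, the contraction $\psi_A(x,z)$ factors over the components of $G-S$. So $|\psi_A(x,z)|^2$ is a $\pi(S)$-product, and $r_{\pi(S)}(P)\le\kappa_P(S)$.

Conversely, any tensor on the visible nodes of a connected graph is the amplitude of some network on that graph. The square root of a $\pi(S)$-product is therefore the amplitude of a network with dimension one on $S$. For $S\ne\emptyset$, take the direct sum of these networks over a shortest decomposition of $P$ and apply~\eqref{eq:sum}. For $S=\emptyset$ both sides equal one.
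\end{proof}

\section{Born Machines That Tolerate Decoherence}\label{app:switch}

Fix a partition $\pi_0$ of the visible nodes with at least two blocks. Let $M$ be the set of simple paths in $G$ joining two visible nodes in different blocks, and let $m=|M|\ge1$. Then $\pi(S)$ refines $\pi_0$ exactly when $S$ meets every path in $M$.

For each $\gamma\in M$ let $t_\gamma=\sum_{k=1}^N\tau_{\gamma k}$, where each $\tau_{\gamma k}$ is a non-negative function of the RV at one end of $\gamma$ times a non-negative function of the RV at the other end. Write
\[
t_M=\prod_{\gamma\in M}t_\gamma,\qquad \Pi=\prod_{\gamma\in M}\frac{(1+t_\gamma)^2}{2}.
\]
Given a real tensor $p$, define
\begin{equation}\label{eq:psi}
\psi=1-p\,t_M+\iu\,2^{(1-m)/2}\prod_{\gamma\in M}(1+t_\gamma),
\qquad\text{so that}\qquad
|\psi|^2=(1-p\,t_M)^2+2\Pi .
\end{equation}

\begin{lemma}\label{lem:switch}
Suppose that $p$ and $3-2p$ are each sums of at most four product tensors. Then $\psi$ is the amplitude of a network $A$ of bond dimension $(2N)^{O(m)}$ such that $W_S[A]=|\psi|^2$ whenever $\pi(S)$ does not refine $\pi_0$.
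\end{lemma}

\begin{proof}
Define the \emph{weight} of a finite list of networks $(A_j)$ to be $\sum_jW_S[A_j]$, viewed as a function of $x$ and $S$. Weights are closed under sums and non-negative multiples, and by~\eqref{eq:product} under products. We first build a list with the right weight, and then merge it into one network with the right amplitude.

\emph{One path.} Fix $\gamma$ and drop it from the notation. Let $\chi=1$ if $S$ misses $\gamma$, and $\chi=0$ otherwise. Consider networks in which a single index is copied along $\gamma$ and all other edges have dimension one. The terms selected by this index are added before squaring if $\chi=1$, and after squaring if $\chi=0$.

The network with terms $1,\pm\tau_1,\dots,\pm\tau_N$, using one common sign, has $W_S=(1\pm t)^2$ if $\chi=1$, and $W_S=1+\sum_k\tau_k^2$ if $\chi=0$. A second network has the two terms $\sqrt{\tau_k\tau_l/2}$ and $-\sqrt{\tau_k\tau_l/2}$ for each ordered pair $k\ne l$. It has $W_S=0$ if $\chi=1$, and $W_S=\sum_{k\ne l}\tau_k\tau_l$ if $\chi=0$. Together they have weight $1+t^2\pm2\chi t$. Also $t$ is a weight, being a sum of product tensors. So we have three weights
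\[
w_0=t,\qquad w_\pm=\tfrac14\,(1+t^2\pm2\chi t),
\]
and they satisfy
\[
w_0+w_++w_-=\tfrac12(1+t)^2,\qquad w_0-w_++w_-=(1-\chi)\,t .
\]

\emph{All paths.} For $\sigma\in\{0,+,-\}^M$, let $n_+(\sigma)$ count the entries equal to $+$. The following sum has non-negative coefficients, so it is a weight:
\[
Y=\sum_{\sigma\ne(0,\dots,0)}\bigl(1+(-1)^{n_+(\sigma)}\bigr)\prod_\gamma w_{\gamma,\sigma_\gamma}
=\Pi+t_M\prod_\gamma(1-\chi_\gamma)-2t_M .
\]
Therefore
\begin{equation}\label{eq:weight}
\tfrac32Y+\Bigl[\tfrac12\Pi+(3-2p)\,t_M+1+(p\,t_M)^2\Bigr]
=|\psi|^2+\tfrac32\,t_M\prod_\gamma(1-\chi_\gamma)
\end{equation}
is the weight of a list $(A_j)$. To represent the bracket, we expand it into product tensors without collecting terms, and use one network of bond dimension one for each term. The list has $(2N)^{O(m)}$ members, each of bond dimension $(2N)^{O(m)}$.

\emph{Merging.} Write $p=\sum_lp_l$ as a sum of product tensors. The list contains networks with the following amplitudes:
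\begin{itemize}
\item the constant $1$;
\item every $p_l\prod_{\gamma\in M}\tau_{\gamma k_\gamma}$, from the diagonal terms of $(p\,t_M)^2$;
\item every $2^{-(m+1)/2}\prod_{\gamma\in U}\tau_{\gamma k_\gamma}$ with $U\subseteq M$, from $\frac12\Pi$.
\end{itemize}
Give these the coefficients $c_j=1$, $-1$ and $2\iu$ respectively, and give every other member $c_j=0$. Then $\sum_jc_j\psi_{A_j}=\psi$. For $s=1,\dots,4$ put
\[
\alpha_{js}=\frac{c_j}{4}+\frac{(-1)^s}{2}\sqrt{1-|c_j|^2/4},
\qquad\text{so that}\qquad
\sum_s\alpha_{js}=c_j,\quad\sum_s|\alpha_{js}|^2=1 .
\]
Let $A=\bigoplus_{j,s}\alpha_{js}A_j$. By~\eqref{eq:sum}, its amplitude is $\psi$, and for $S\ne\emptyset$ the tensor $W_S[A]$ equals~\eqref{eq:weight}. If $\pi(S)$ does not refine $\pi_0$, then some $\chi_\gamma=1$ and the last term of~\eqref{eq:weight} vanishes.
\end{proof}

\section{Realizing Every Cost Function}\label{app:exact}

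\subsection{Coefficients Must Be Paid for Separately}

In this subsection alphabets are countable. By a diagonal argument, any pointwise bounded sequence of tensors then has a pointwise convergent subsequence.

\begin{lemma}\label{lem:compact}
A finite pointwise limit of $\pi$-products is a $\pi$-product. If every restriction of $F$ to finite alphabets has $r_\pi\le R$, then $r_\pi(F)\le R$.
\end{lemma}

\begin{proof}
A non-negative tensor $T$ with $T(x^0)>0$ is a $\pi$-product exactly when
\[
T(x)=T(x^0)\prod_{B\in\pi}\frac{T(x_B,x^0_{-B})}{T(x^0)}\qquad\text{for all }x,
\]
and this identity passes to limits. The zero tensor is also a $\pi$-product. For the second claim, exhaust the alphabets by finite sets and decompose each restriction into $R$ terms, extended by zero. Each term is bounded pointwise by $F$, so all $R$ terms converge along a subsequence.
\end{proof}

Let $a,b\in\Z$ be registers held in different blocks of $\pi$, and let $t=2^{a-b}$. Call a class $\calC$ of $\pi$-products \emph{stable} if it is closed under translating $a$, translating $b$, dividing by $t$, and taking finite pointwise limits. The class of all $\pi$-products is stable by Lemma~\ref{lem:compact}.

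\begin{lemma}\label{lem:coeff}
Let $F=\sum_{k=0}^dt^kF_k$, where the real tensors $F_k$ do not depend on $a$ or $b$. Suppose that $F$ is a sum of $R$ members of a stable class $\calC$. Then each $F_k$ is a sum of $R_k$ members of $\calC$, where $\sum_kR_k\le R$. In particular, every $F_k$ is non-negative.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Discard zero terms and write the others as
\[
T_\lambda=f_\lambda(a,u)\,g_\lambda(b,v),\qquad f_\lambda,g_\lambda\ge0 .
\]
Here $u$ collects the other registers in the block containing $a$, and $v$ collects all remaining registers. For $a\le b$ we have $t\le1$, and so
\begin{equation}\label{eq:bounded}
f_\lambda(a,u)\,g_\lambda(b,v)\le L(u,v):=\sum_k|F_k(u,v)| .
\end{equation}

Each $f_\lambda$ is positive at some point. Using that point in~\eqref{eq:bounded} shows that, for each $v$, the value $g_\lambda(b,v)$ stays bounded as $b\to+\infty$. Choose a sequence of integers $j\to+\infty$ along which
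\[
g_\lambda(b+j,v)\to g^\infty_\lambda(b,v)\qquad\text{for all }\lambda,b,v .
\]
Let $I$ be the set of $\lambda$ for which $g^\infty_\lambda$ is not identically zero. Translating $b$ by $j$ sends $t$ to zero, so
\begin{equation}\label{eq:constant}
\sum_{\lambda\in I}f_\lambda(a,u)\,g^\infty_\lambda(b,v)=F_0(u,v)\qquad\text{for all }a,b,u,v .
\end{equation}

For $\lambda\in I$, evaluate~\eqref{eq:constant} at a point where $g^\infty_\lambda>0$. This shows that $f_\lambda(\cdot,u)$ is bounded for each $u$. Passing to a subsequence, we may assume that $f_\lambda(a+j,u)\to f^\infty_\lambda(a,u)$ for all $\lambda\in I$ and all $a,u$. Translating $a$ in~\eqref{eq:constant} then gives $\sum_{\lambda\in I}f^\infty_\lambda g^\infty_\lambda=F_0$.

Now translate \emph{both} $a$ and $b$ by $j$, which leaves $F$ unchanged. For $\lambda\in I$ the translate of $T_\lambda$ converges to $f^\infty_\lambda g^\infty_\lambda$, which therefore lies in $\calC$. So $F_0$ is a sum of $|I|$ members of $\calC$. The other translated terms are bounded by $F$, so they converge along a further subsequence. Their limits lie in $\calC$ and sum to $F-F_0$. Thus $(F-F_0)/t$ is a sum of at most $R-|I|$ members of $\calC$, and the induction hypothesis applies to it.
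\end{proof}

We next need a matrix to use as a coefficient. For positive integers $i,j$ let
\begin{equation}\label{eq:q}
q(i,j)=(i-j)(i-j-1)=i^2+j(j+1)-i(2j+1)\;\ge\;0 .
\end{equation}

\begin{lemma}\label{lem:polygon}
The matrix $q$ is not a finite sum of entrywise squares $|\varphi|^2$ of complex matrices $\varphi$ of finite rank. For every $R\ge1$, some finite submatrix of $q$ has non-negative rank exactly $R$.
\end{lemma}

\begin{proof}
Such a sum would give positive semidefinite matrices $A_i,B_j$ of one finite size with $q(i,j)=\tr(A_iB_j)$. Consider the triples $(A,\xi,\zeta)$, with $A$ Hermitian and $\xi,\zeta$ real, such that
\[
\tr(AB_j)=\zeta-(2j+1)\xi+j(j+1)\qquad\text{for all }j\ge1 .
\]
They form an affine subspace of a finite-dimensional space. Let $\Xi$ be the set of $\xi\ge1$ such that $(A,\xi,\xi^2)$ lies in this subspace for some $A\succeq0$. By the Tarski--Seidenberg theorem, $\Xi$ is a finite union of points and intervals. It contains each positive integer $i$, by taking $A=A_i$. It contains nothing else, since its members satisfy $(\xi-j)(\xi-j-1)\ge0$ for all $j\ge1$. This is a contradiction.

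A non-negative matrix of rank one is the entrywise square of a matrix of rank one, so $q$ has infinite non-negative rank. By Lemma~\ref{lem:compact}, its finite submatrices have unbounded non-negative rank. Deleting a row lowers the non-negative rank by at most one, so every value occurs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
If $h$ is identically one, take a BM of bond dimension one. Otherwise we build one machine for each $S_0$ with $h(S_0)>1$, and then combine them. Implied constants depend only on $G$.

\emph{One machine.} Let $R=h(S_0)$ and $\pi_0=\pi(S_0)$. This partition has at least two blocks, since otherwise admissibility would give $h(S_0)\le h(\emptyset)=1$. Define $M$ as in Appendix~\ref{app:switch}. For each $\gamma\in M$, give its two ends integer registers $a_\gamma$ and $b_\gamma$, and set $t_\gamma=2^{a_\gamma-b_\gamma}$. Thus $N=1$.

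Give two visible nodes in different blocks registers $i$ and $j$, ranging over the rows and columns of a finite submatrix of $q$ with non-negative rank $R$. Set $p=1-\theta q$, with $\theta>0$ small. By~\eqref{eq:q},
\begin{align*}
p&=\bigl(\tfrac12-\theta i^2\bigr)+\bigl(\tfrac12-\theta j(j+1)\bigr)+\theta\,i(2j+1),\\
3-2p&=2\theta i^2+2\theta j(j+1)+(1-\alpha)+\alpha(1-\beta),
\end{align*}
where $\alpha=i/i_{\max}$ and $\beta=2\theta\,i_{\max}(2j+1)$. For small enough $\theta$ every summand is a product tensor, so $p$ satisfies the hypothesis of Lemma~\ref{lem:switch}.

Let $F=|\psi|^2$ be given by~\eqref{eq:psi}. Then
\begin{equation}\label{eq:expand}
F=2\theta q\,t_M+1+p^2t_M^2+2(\Pi-t_M).
\end{equation}
The monomial $t_M$ has coefficient one in $\Pi$. So $\Pi-t_M$ consists of $3^m-1$ other monomials with positive coefficients, and the coefficient of $t_M$ in $F$ is exactly $2\theta q$.

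Suppose that $F$ were a sum of $R-1$ $\pi_0$-products. The ends of each path in $M$ lie in different blocks, so we can apply Lemma~\ref{lem:coeff} once for each $\gamma$, each time keeping the coefficient of $t_\gamma$. This writes $2\theta q$ as a sum of at most $R-1$ $\pi_0$-products. Fixing all registers except $i$ and $j$ contradicts the choice of submatrix. Hence $r_{\pi_0}(F)\ge R$. By Lemma~\ref{lem:compact}, this remains true when the $a_\gamma$ and $b_\gamma$ are restricted to a large enough finite interval, and we make this restriction.

We have now obtained a network $A_{S_0}$, from Lemma~\ref{lem:switch}, and a finite tensor $F_{S_0}=W_\emptyset[A_{S_0}]$ such that:
\begin{enumerate}
\item[(a)] $A_{S_0}$ has bond dimension $O(1)$, and $S$ is harmless for it unless $\pi(S)$ refines $\pi(S_0)$;
\item[(b)] $r_{\pi(S_0)}(F_{S_0})\ge h(S_0)$;
\item[(c)] $F_{S_0}$ is a sum of $h(S_0)+O(1)$ product tensors, by~\eqref{eq:expand}.
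\end{enumerate}

\emph{Combining the machines.} At each visible node take the disjoint union of the alphabets, and extend the cores of each $A_{S_0}$ by zero. Let $A$ be the direct sum of these $O(1)$ networks. Their amplitudes have disjoint supports, so the resulting BM has distribution $P\propto\sum_{S_0}F_{S_0}$. Its bond dimension is $O(1)$.

If $h(S)=1$, then by admissibility $\pi(S)$ refines none of the $\pi(S_0)$. So $S$ is harmless by~(a) and~\eqref{eq:sum}. If $h(S)>1$, then $F_S$ is proportional to a subtensor of $P$. So $\kappa_P(S)\ge h(S)$ by~(b) and Proposition~\ref{prop:rank}.

The upper bound is trivial for $S=\emptyset$, so let $S\ne\emptyset$. When $\pi(S)$ does not refine $\pi(S_0)$, keep the summand $A_{S_0}$. When it does, we have $h(S_0)\le h(S)$, and we replace $A_{S_0}$ by the direct sum of the $h(S_0)+O(1)$ networks of bond dimension one given by~(c). By~\eqref{eq:sum}, the new network represents $P$ when $S$ is decohered. Its bond dimension and its number of latent states are both $O(h(S))$.
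\end{proof}

\section{Complementarity Survives Approximation}\label{app:robust}

Fix $\pi_0$ and $M$ as in Appendix~\ref{app:switch}, and let $N=\ell^2$ with $\ell\ge4$. Each path $\gamma\in M$ has two \emph{ends}. We treat the ends of different paths as distinct, so that there are $2m$ in all, and write $\bar e$ for the end opposite to $e$. The node at end $e$ holds a register $y_e$, which is an $\ell$-element subset of $\{1,\dots,N\}$. For a path with ends $e,\bar e$, let $K_\gamma=|y_e\cap y_{\bar e}|$.

Let $\mu$ be the uniform distribution on all registers. For a tensor $T$, define
\[
\Delta[T]=\sum_{k\in\{0,1\}^M}(-1)^{m-|k|}\,\E_\mu[T\mid K=k],
\qquad
\Gamma[T]=\sum_{k\in\{0,1\}^M}\E_\mu[T\mid K=k],
\]
where $|k|$ counts the ones in $k$. The mixed difference $\Delta$ takes the place of the coefficient of $t_M$.

\subsection{Mixed Differences of Products Are Almost Non-Negative}

\begin{lemma}\label{lem:corruption}
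For every $\delta>0$ there is $c_0>0$, depending only on $\delta$ and $m$, such that the following holds for all large $\ell$. If $T=\prod_{B\in\pi_0}f_B$ with $0\le f_B\le1$, then
\[
\Delta[T]\ge-\delta\,\Gamma[T]-2^{-c_0\ell}.
\]
\end{lemma}

\begin{proof}
Put $\theta=\delta/(4m3^m)$ and $\nu=\theta^4/2$.

\emph{Sampling.} Independently for each path $\gamma$, with ends $e,\bar e$, choose uniformly a point $i_\gamma$ and two disjoint sets $U_e,U_{\bar e}$ of size $2\ell-1$ that avoid it. Put $V_e=U_e\cup\{i_\gamma\}$, and likewise for $\bar e$. Given a bit $s_e$ for each end, draw the $y_e$ independently. Each is uniform among the $\ell$-subsets of $V_e$ that contain $i_\gamma$ if $s_e=1$, or among those that omit it if $s_e=0$. Each of these two classes contains half of the $\ell$-subsets of $V_e$.

Let $\hat f_B(s_B)$ be the resulting average of $f_B$, where $s_B$ lists the bits of the ends in $B$, and let $\hat T(s)=\prod_B\hat f_B(s_B)$. Below, $\E$ averages over the points $i_\gamma$ and the sets $U_e$. By permutation symmetry,
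\[
\E\,\hat T(s)=\E_\mu[T\mid K=k],\qquad\text{where }k_\gamma=s_es_{\bar e}.
\]
Define
\[
\sigma_B=\sum_{s_B}\hat f_B(s_B),\qquad
\Sigma=\sum_s\hat T(s)=\prod_B\sigma_B,\qquad
\Theta=\sum_s(-1)^{|s|}\hat T(s).
\]
On one path, the three bit pairs giving $k_\gamma=0$ have signs summing to $-1$, and the pair giving $k_\gamma=1$ has sign $+1$. Therefore
\[
\E\,\Theta=\Delta[T],\qquad \E\,\Sigma\le3^m\,\Gamma[T].
\]

\emph{A pointwise bound.} For an end $e$ in block $B$, let
\[
d_e=\frac1{\sigma_B}\sum_{s'}\bigl|\hat f_B(1,s')-\hat f_B(0,s')\bigr| .
\]
Here the first argument is $s_e$, the list $s'$ contains the other bits of $B$, and $d_e=0$ if $\sigma_B=0$. Since $\Theta$ factors over blocks, $|\Theta|\le d_e\Sigma$ for every $e$.

Let $\Sigma_e$ be the sum of $\hat T(s)$ over those $s$ with $s_{\bar e}=0$. The all-ones term of $\Theta$ has positive sign, and every other term occurs in some $\Sigma_e$. So $-\Theta\le\sum_e\Sigma_e$. Combining the two bounds gives
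\begin{equation}\label{eq:pointwise}
-\Theta\le\sum_e\min(d_e\Sigma,\Sigma_e)\le\sum_e\bigl(\theta\,\Sigma+\theta^{-1}d_e\Sigma_e\bigr),
\end{equation}
where the last step treats the cases $d_e\le\theta$ and $d_e>\theta$ separately.

\emph{An entropy bound.} Fix an end $e$ of a path $\gamma$, lying in block $B$. Condition on $V_e$, on $U_{\bar e}$, and on the choices for all other paths. Then $i_\gamma$ is uniform in $V_e$. Since $\bar e$ lies outside $B$, we have $\Sigma_e=\sigma_BJ$, where $0\le J\le4^m$ is the contribution of the other blocks. Both factors are fixed by the conditioning. Indeed, $\sigma_B$ averages over all $\ell$-subsets of $V_e$, while in $J$ the register $y_{\bar e}$ is drawn from $U_{\bar e}$.

Fix $s'$, and let $g(y_e)\in[0,1]$ be the average of $f_B$ over the other registers of $B$. Let $\bar g$ be its mean over the $\ell$-subsets of $V_e$. If $\bar g>0$, draw such a subset with probability proportional to $g$, and let $\rho_i$ be the probability that it contains $i$. Then
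\[
\hat f_B(1,s')=2\bar g\,\rho_{i_\gamma},\qquad \hat f_B(0,s')=2\bar g\,(1-\rho_{i_\gamma}).
\]
Suppose that $\bar g\ge2^{-\nu\ell}$. For large $\ell$, the random subset then has entropy at least
\[
\log_2\binom{2\ell}{\ell}-\nu\ell\ge2\ell(1-\nu).
\]
By subadditivity, the binary entropies $H(\rho_i)$ have average at least $1-\nu$ over $i\in V_e$. Since $1-H(\rho)\ge(2\rho-1)^2/2$, the average of $|2\rho_i-1|$ is at most $\sqrt{2\nu}=\theta^2$. If instead $\bar g<2^{-\nu\ell}$, both values of $\hat f_B$ are at most $2\cdot2^{-\nu\ell}$. In either case,
\[
\E_{i_\gamma}\bigl|\hat f_B(1,s')-\hat f_B(0,s')\bigr|\le2\bar g\,\theta^2+2\cdot2^{-\nu\ell}.
\]
The numbers $2\bar g$ sum over $s'$ to $\sigma_B$. Summing, multiplying by $J$ and removing the conditioning, we obtain
\[
\E[d_e\Sigma_e]\le\theta^2\,\E\,\Sigma+16^m2^{-\nu\ell}.
\]
Taking expectations in~\eqref{eq:pointwise} now gives
\[
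-\Delta[T]\le4m\theta\,3^m\,\Gamma[T]+2m\,16^m\theta^{-1}2^{-\nu\ell}.
\]
This proves the lemma with $c_0=\nu/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
We first obtain a constant gap for one partition, then amplify it, and finally combine partitions.

\emph{A negative mixed difference.} Apply Lemma~\ref{lem:switch} with $p=3/2$ and $t_\gamma=\eta K_\gamma$, where $\eta=1/(8m)$. This is allowed because
\[
K_\gamma=\sum_{k=1}^N\mathbf 1[k\in y_e]\,\mathbf 1[k\in y_{\bar e}].
\]
We obtain a BM of bond dimension $\ell^{O(m)}$, whose distribution we call $P_0$. By~\eqref{eq:psi},
\[
\Delta\bigl[|\psi|^2\bigr]=\eta^m\Bigl(-3+\tfrac94\eta^m+2(1+\eta/2)^m\Bigr)\le-\tfrac12\eta^m .
\]

Under $\mu$ the $K_\gamma$ are independent hypergeometric RVs. Their factorial moments are at most one, and they converge in distribution to Poisson RVs of mean one. Moreover, $|\psi|^2$ is a fixed polynomial in the $K_\gamma$ and is at least $2^{1-m}$. So the density $\phi=P_0/\mu$ satisfies, for large $\ell$,
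\[
\Delta[\phi]\le-\delta_0,\qquad \E_\mu\phi^2\le C_1,\qquad \mu(K=k)\ge c_1\ \text{ for all }k\in\{0,1\}^M,
\]
with positive constants depending only on $m$. The last bound gives $|\Delta[T]|,|\Gamma[T]|\le\|T\|/c_1$ for every $T$, where $\|T\|=\E_\mu|T|$.

\emph{A constant gap.} Take $c_0$ from Lemma~\ref{lem:corruption} with $\delta=c_1\delta_0/2$. Put $\Lambda=2^{c_0\ell/(2n)}$ and $R=\sqrt\Lambda$. Let $Q$ be a distribution with $r_{\pi_0}(Q)\le R$. Its density can be written as
\[
g=\sum_{\lambda\le R}\omega_\lambda\prod_{B\in\pi_0}g_{\lambda B},
\]
where the $\omega_\lambda$ are probabilities and each $g_{\lambda B}\ge0$ has mean one.

Form $g'$ by replacing each $g_{\lambda B}$ with $\min(g_{\lambda B},\Lambda)$. Then $0\le g'\le g$. By Markov's inequality, $g'=g$ outside a set $\Omega$ with $\mu(\Omega)\le nR/\Lambda=o(1)$. By Cauchy--Schwarz, $P_0(\Omega)=o(1)$. Hence
\[
\|g'-\phi\|\le\|g-\phi\|+Q(\Omega)\le2\|g-\phi\|+o(1).
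\]
Applying Lemma~\ref{lem:corruption} to each term of $g'$, with its factors divided by $\Lambda$, gives
\[
\Delta[g']\ge-\delta/c_1-\Lambda^n2^{-c_0\ell}=-\delta_0/2-o(1).
\]
Comparing with $\Delta[\phi]\le-\delta_0$ shows that $\|g'-\phi\|\ge c_1\delta_0/2-o(1)$. All the error terms are uniform in $Q$. So for large $\ell$,
\begin{equation}\label{eq:gap}
\TV(P_0,Q)\ge\delta_1:=c_1\delta_0/10\qquad\text{whenever }r_{\pi_0}(Q)\le R .
\end{equation}

\emph{Amplification.} Let $\BC(P,Q)=\sum_x\sqrt{P(x)Q(x)}$, and recall that $1-\BC\le\TV\le\sqrt{1-\BC^2}$. By~\eqref{eq:gap}, every $Q$ with $r_{\pi_0}(Q)\le R$ has $\BC(P_0,Q)\le\beta:=\sqrt{1-\delta_1^2}$.

Take $k$ independent copies of $P_0$ on separate registers, and let $Q$ be a distribution on all these registers with $r_{\pi_0}(Q)\le R$. Neither fixing registers nor summing over them increases $r_{\pi_0}$. So the bound $\beta$ applies to the conditional distribution of the last copy given any values of the others. Summing out the copies one at a time gives $\BC(P_0^{\otimes k},Q)\le\beta^k$. Choose a constant $k$ with $\beta^k<\varepsilon$. Then $\TV(P_0^{\otimes k},Q)>1-\varepsilon$.

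\emph{Combining partitions.} For each $S_0\notin\calF$, the partition $\pi(S_0)$ has at least two blocks, and we perform this construction with $\pi_0=\pi(S_0)$ on fresh registers. Take the product $\odot$ of all the resulting networks. The number of factors depends only on $G$ and $\varepsilon$, which gives the first claim of the theorem.

If $S\in\calF$, then by admissibility $\pi(S)$ refines none of these partitions. So $S$ is harmless by Lemma~\ref{lem:switch} and~\eqref{eq:product}. If $S\notin\calF$, marginalize onto the registers belonging to $S_0=S$. This increases neither $r_{\pi(S)}$ nor total variation distance, so the third claim follows from the amplified bound and Proposition~\ref{prop:rank}.
\end{proof}

\subsection{The Bond Dimension Must Grow}\label{app:net}

Let $P$ be the distribution of a BM of bond dimension $D$, and let $d$ be the maximum degree of $G$. For each visible $v$, the conditional distributions $P(\cdot\mid x_v)$ span a space of dimension at most $D^{2d}$. By the volume bound for nets, the values of $X_v$ fall into at most $(1+4n/\varepsilon)^{D^{2d}}$ classes within which these conditionals differ by at most $\varepsilon/n$ in $\ell_1$ norm.

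Resampling $X_v$ from its marginal within its class therefore moves $P$ by at most $\varepsilon/n$. Stochastic maps contract the $\ell_1$ norm, so resampling at every node moves $P$ by at most $\varepsilon$. The result is a mixture of product distributions indexed by tuples of classes. For fixed $G$ and $\varepsilon$, it is a UGM with $2^{\mathrm{poly}(D)}$ latent states.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Let $X_1=a$, $X_2=(b,i)$ and $X_3=j$, with $a,b\in\Z$ and $i,j\ge1$. Put $t=2^{a-b}$ and
\[
\psi=1+t\,q(i,j),\qquad F=|\psi|^2=1+2q\,t+q^2t^2 .
\]
As a function of $a$, the amplitude lies in the span of $1$ and $2^a$. As a function of $j$, it lies in the span of $1$, $j$ and $j^2$. Every restriction to finite alphabets is therefore a BM with edge dimensions $2$ and $3$. Since $q\ge0$, the three terms of $F$ are $\pi$-products for $\pi=\{\{1\},\{2,3\}\}$. They give the required latent RV.

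Suppose that, for some $D$, every finite restriction is represented by a DBM of bond dimension at most $D$ with the first edge decohered. After scaling, each restriction of $F$ equals $\sum_z|\varphi_z|^2$, with at most $D^2$ terms. Each $\varphi_z$ has rank at most one across the first edge and at most $D$ across the second. These rank conditions say that certain minors vanish, and $|\varphi_z|^2\le F$ pointwise. Exhausting the alphabets and passing to a subsequence gives a decomposition of the same kind on the infinite alphabets.

Let $\calC$ consist of all $|\varphi|^2$ where $\varphi$ obeys the two rank conditions. Its members are $\pi$-products. It is closed under translations of $a$ and $b$, and under division by $t$, since multiplying $\varphi$ by $2^{(b-a)/2}$ only rescales rows and columns of each flattening. It is closed under finite pointwise limits by the subsequence argument just given. So $\calC$ is stable.

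By Lemma~\ref{lem:coeff}, the coefficient $2q$ is a finite sum of members of $\calC$. Fixing $a$ and $b$ writes $q$ as a finite sum of entrywise squares of matrices of rank at most $D$. This contradicts Lemma~\ref{lem:polygon}, so some finite restriction has the claimed properties.
\end{proof}

\end{document}
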